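\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Xin}{X_{\mathrm{in}}}
\newcommand{\Xout}{X_{\mathrm{out}}}
\newcommand{\Bin}{\mathcal B_{\mathrm{in}}}
\newcommand{\Bout}{\mathcal B_{\mathrm{out}}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}
\title{Universality by Point Separation: A Short Proof for AMOR with Fixed Reduced Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural operators on irregular geometries can use reduced bases in place of Fourier modes. Voderholzer, Vetter and O'Leary-Roseberry showed that one such architecture, Adaptive Modal Operator Refinement (AMOR), approximates every continuous operator while its finite bases stay fixed. Their proof imports the central lemma of the theory of averaging neural operators and adapts it through seven auxiliary statements.
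We give a proof in three short lemmas, based on the Stone--Weierstrass theorem and the density of shallow networks in one real variable.
The hidden layers only have to distinguish pairs consisting of an input function and an output location, so no error is propagated through them.
The argument gives the full theorem with two hidden layers instead of three and without a monotonicity assumption on the activation. A short supplement also removes the $L^\infty$ bound on the inputs.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Surrogates for parametric partial differential equations must represent maps between function spaces, often over domains without a Cartesian grid. Neural operators~\cite{kovachki2023} do so by alternating integral operators with pointwise nonlinearities. A basic question about any such architecture is whether it is universal, that is, whether it approximates every continuous operator uniformly on compact sets.

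Voderholzer, Vetter and O'Leary-Roseberry~\cite{amor} introduced Adaptive Modal Operator Refinement (AMOR), whose integral operators act through finite input and output bases. They proved it universal for any fixed continuous bases that contain the constant mode and separate points \cite[Theorem~4]{amor}. Their proof starts from an encoder--decoder approximation of the target supplied by Lanthaler, Li and Stuart \cite[Lemma~A.9]{lls}, and then rebuilds that approximation inside AMOR. Most of its length goes into the rebuilding: coordinates are exchanged for mode values, the local encoder is approximated again, and an intervening activation is inverted.

We observe that the hidden layers need not reproduce any prescribed encoder. The last map of AMOR is a shallow network applied to the hidden channels, and each channel is a function of the input $a$ and the output location $x$. It is enough that the available channels separate the pairs $(a,x)$. Our contributions are:
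\begin{itemize}
\item[(C1)] \textbf{A direct proof.} We derive the theorem from one elementary density lemma, applied at each of three nonlinearities. No approximation theorem for functionals, operators or measures is assumed.
\item[(C2)] \textbf{Fewer layers and hypotheses.} The same proof works at the smallest depth the architecture permits, covers factorized weights, and does not use monotonicity of the activation. \ref{app:unbounded} extends it to arbitrary compact subsets of $L^2$.
\end{itemize}

\textbf{Related Work.}
Universality of the Fourier neural operator was proved in~\cite{klm} with a growing number of modes, and in~\cite{lls} with a single spatial average. The lemma behind the latter result is also the starting point of~\cite{amor} and of recent work on metaplectic neural operators~\cite{metaplectic}. The only earlier proof of the AMOR theorem known to us is that of~\cite{amor}. From it we take the averaged modal features and the idea of decoding modes from a constant channel. The finite-rank reduction in our last step is standard and appears in both~\cite{lls} and~\cite{amor}.

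The use of Stone--Weierstrass for neural networks is classical~\cite{hsw}. Our density lemma is a known principle: see Stinchcombe~\cite{stinchcombe} and Cuchiero, Schmocker and Teichmann~\cite{cst}. Its proof by exponentials is the one found, for example, in Ismailov~\cite{ismailov}. Closest in method are Pevn\'y and Kova\v r\'ik~\cite{pevny}, who separate probability measures by averaged features, and Furuya, de Hoop and Peyr\'e~\cite{incontext}, who apply Stone--Weierstrass to pairs of a measure and a query point. Furuya et al.~\cite{graph} bring the latter result to operator learning by representing a function by a measure on its graph; the same observation underlies Lemma~\ref{lem:features}. What we add is an arrangement of these ideas in which every intermediate function space is realized exactly by AMOR.

\section{Mathematical Setup and Theory}\label{sec:setup}

We work in the setting of~\cite{amor}, on a bounded Lipschitz domain $\Omega\subset\R^d$. A field with $C$ components is regarded as a scalar function on the compact metric space $\bar\Omega\times\{1,\dots,C\}$, which carries Lebesgue measure times counting measure. Write $\Xin$ and $\Xout$ for these spaces when $C=C_{\mathrm{in}}$ and $C=C_{\mathrm{out}}$, and put
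\[
 \mathcal U=L^2(\Xin),\qquad \mathcal V=L^2(\Xout),\qquad
 \langle f\rangle=\frac1{|\Xin|}\int_{\Xin}f(y)\,\mathrm dy\quad(f\in\mathcal U).
\]
Inner products are denoted by $\langle\cdot,\cdot\rangle$. The \emph{reduced bases} are finite orthonormal families $(\varphi^{\mathrm{in}}_m)$ in $\mathcal U$ and $(\varphi^{\mathrm{out}}_n)$ in $\mathcal V$. Their spans are $\Bin$ and $\Bout$.

\subsection{Operator Learning Framework}

A hidden state is a list $h=(h_1,\dots,h_{d_v})$ of fields, called channels. A network $\Psi_\theta$ of depth $L\ge1$ lifts its input $a$ to a state $h^{(0)}$, applies hidden layers numbered $0,\dots,L$, and returns $\mathcal Q(h^{(L+1)})$. The lifting and the projection $\mathcal Q$ are the pointwise maps
\begin{equation}\label{eq:lift}
 h^{(0)}_j=w_ja+\beta_j\one,\qquad
 \mathcal Q(h)=\alpha_0+\sum_{r=1}^{d_q}\alpha_r\,\sigma\Bigl(q_{r,0}+\sum_{i=1}^{d_v}q_{r,i}h_i\Bigr),
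\end{equation}
with real parameters. Our standing assumption on the activation is
\begin{equation}\label{eq:sigma}
 \sigma\colon\R\to\R\ \text{is Lipschitz, is not a polynomial, and vanishes at }0 .
\end{equation}

\subsection{AMOR as a Neural Operator}

The integral operator of layer $\ell$ is determined by a real tensor $T^{(\ell)}$:
\begin{equation}\label{eq:kernel}
 (\mathcal K^{(\ell)}h)_i=\sum_{n,m,j}T^{(\ell)}_{n,m,i,j}\,
 \langle h_j,\varphi^{\mathrm{enc}}_m\rangle\,\varphi^{\mathrm{dec}}_n .
\end{equation}
The pair $(\mathrm{enc},\mathrm{dec})$ is $(\mathrm{in},\mathrm{in})$ for $\ell=0$, $(\mathrm{in},\mathrm{out})$ for the \emph{transition} $\ell=1$, and $(\mathrm{out},\mathrm{out})$ for $\ell\ge2$. The layers are
\begin{equation}\label{eq:block}
\begin{aligned}
 h^{(\ell+1)}&=h^{(\ell)}+\sigma\bigl(g_\ell[W^{(\ell)}h^{(\ell)}+\mathcal K^{(\ell)}h^{(\ell)}+b^{(\ell)}]\bigr)\qquad(\ell\ne1),\\
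 h^{(2)}&=\sigma\bigl(g_1[W^{(1)}h^{(1)}+\mathcal K^{(1)}h^{(1)}+b^{(1)}]\bigr),
\end{aligned}
\end{equation}
with gates $g_\ell\in\R$. We call the argument of $\sigma$ the \emph{preactivation}. For $\ell\ne1$, the matrix $W^{(\ell)}\in\R^{d_v\times d_v}$ mixes channels and $b^{(\ell)}\in\R^{d_v}$. At the transition these two terms may also depend on the component indices; we will take $W^{(1)}=0$. A network is \emph{factorized} if all its tensors have the form $T_{n,m,i,j}=\mathsf B_{n,m,i}\mathsf A_{m,i,j}$.

\subsection{Universal Approximation}

For a compact metric space $Z$, let $C(Z)$ be the space of continuous real functions with the supremum norm. We call a linear subspace $V\subset C(Z)$ \emph{separating} if it contains the constants and, for all $z\ne z'$, some $v\in V$ has $v(z)\ne v(z')$.

\begin{theorem}[Universality with fixed bases]\label{thm:main}
Suppose that \eqref{eq:sigma} holds and that $\Bin$ and $\Bout$ are separating subspaces of $C(\Xin)$ and $C(\Xout)$. Let $K\subset\mathcal U$ be compact with $\|a\|_{L^\infty}\le M<\infty$ for all $a\in K$, and let $\Psi^\dagger\colon K\to\mathcal V$ be continuous. Given $\varepsilon>0$ and $L\ge1$, some AMOR network of depth $L$ over these bases satisfies
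\[
 \sup_{a\in K}\|\Psi^\dagger(a)-\Psi_\theta(a)\|_{\mathcal V}<\varepsilon .
\]
It can be taken factorized and with $d_q=d_v$.
\end{theorem}

A continuous basis that contains the constant mode and separates points spans a separating space. Theorem~\ref{thm:main} therefore contains \cite[Theorem~4]{amor}, which in addition takes $L\ge2$ and assumes that $\sigma$ is strictly monotone on some interval.

\section{Proof of Universal Approximation}\label{sec:proof}

\subsection{Approximation Tools}

Besides the density of continuous functions in $L^2$, we use two classical facts.
\begin{itemize}
\item[(SW)] If $Z$ is a compact metric space, every separating subalgebra of $C(Z)$ is dense (Stone--Weierstrass; \cite[Theorem~7.32]{rudin}).
\item[(U)] If $\sigma$ is continuous and not a polynomial, the functions $t\mapsto\sigma(\lambda t+\vartheta)$, $\lambda,\vartheta\in\R$, span a dense subspace of $C(I)$ for every compact interval $I$ \cite[Theorem~1]{leshno}.
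\end{itemize}
For a linear space $V$ of functions, write
\[
 \Sigma V=\spn\{\sigma\circ v: v\in V\}.
\]

\begin{lemma}[Separation gives density]\label{lem:density}
Let $\sigma$ be continuous and not a polynomial. If $V\subset C(Z)$ is separating, then $\Sigma V$ is dense in $C(Z)$ and is again separating.
\end{lemma}
\begin{proof}
Since $e^ve^{v'}=e^{v+v'}$, the functions $e^v$, $v\in V$, span a separating algebra, which is dense by (SW). By (U), applied to $e^t$ on an interval containing $v(Z)$, each $e^v$ is a uniform limit of linear combinations of the functions $\sigma(\lambda v+\vartheta)\in\Sigma V$. Hence $\Sigma V$ is dense, and so it separates points. It contains the constants because $V$ does and $\sigma\not\equiv0$.
\end{proof}

\subsection{Separation by Averaged Modal Features}

From now on we assume the hypotheses of Theorem~\ref{thm:main}. Let $\mathcal F$ be the span of the following functions of $a\in K$:
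\[
 F_{\omega,p}(a)=\langle\sigma(\omega a+p)\rangle,\qquad \omega\in\R,\quad p\in\Bin .
\]

\begin{lemma}[Averages determine the input]\label{lem:features}
$\mathcal F$ is a separating subspace of $C(K)$.
\end{lemma}
\begin{proof}
Each $F_{\omega,p}$ is continuous because $\sigma$ is Lipschitz, and $F_{0,\vartheta\one}=\sigma(\vartheta)$ supplies the constants. Suppose that every $F_{\omega,p}$ takes the same value at $a$ and $a'$. Then the bounded linear functional
\[
 \Lambda(f)=\int_{\Xin}\bigl[f(a(y),y)-f(a'(y),y)\bigr]\,\mathrm dy,
 \qquad f\in C([-M,M]\times\Xin),
\]
vanishes on $\Sigma V$, where $V=\{(t,y)\mapsto\omega t+p(y):\omega\in\R,\ p\in\Bin\}$. This space $V$ is separating, so $\Lambda=0$ by Lemma~\ref{lem:density}. Taking $f(t,y)=t\,\eta(y)$ gives $\langle a-a',\eta\rangle=0$ for all $\eta\in C(\Xin)$. Thus $a=a'$.
\end{proof}

\subsection{Realization in AMOR}

Define a subspace of $C(K\times\Xout)$ by
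\[
 \mathcal S=\bigl\{(a,x)\mapsto f(a)+\chi(x):\ f\in\Sigma\mathcal F,\ \chi\in\Sigma\Bout\bigr\}.
\]
The next lemma matches these spaces with the architecture. Layer $0$ produces the integrands of $\mathcal F$, the transition produces the generators of $\mathcal S$, and the projection produces $\Sigma\mathcal S$.

\begin{lemma}[Exact realization]\label{lem:realization}
For every $G\in\Sigma\mathcal S$ and $L\ge1$, there is a factorized AMOR network of depth $L$, with $d_q=d_v$, such that $\Psi_\theta(a)=G(a,\cdot)$ for all $a\in K$.
\end{lemma}
\begin{proof}
By the definitions, after padding the finite sums with zero terms, there is $d_v\ge3$ with
\[
 G=\sum_{r=1}^{d_v}\alpha_r\,\sigma\Bigl(\sum_{i=1}^{d_v}q_{r,i}\,\sigma(z_i)\Bigr),
 \qquad\text{where}\quad z_i\in\Bout\quad\text{or}\quad z_i=\sum_{j=3}^{d_v}U_{i,j}F_{\omega_j,p_j}.
\]
Layers $0$ and $1$ both encode in the input basis. Write $\one/|\Xin|=\sum_m\gamma_m\varphi^{\mathrm{in}}_m$. For any matrix $A$ and any functions $\psi_i=\sum_nB_{n,i}\varphi_n^{\mathrm{dec}}$, the factorized tensor $T_{n,m,i,j}=B_{n,i}\gamma_mA_{i,j}$ turns \eqref{eq:kernel}, in either layer, into
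\begin{equation}\label{eq:average}
 (\mathcal Kh)_i=\psi_i\sum_jA_{i,j}\langle h_j\rangle .
\end{equation}
Take unit gates and zero hidden biases, and lift to $h^{(0)}=(a,\one,0,\dots,0)$.

\emph{Layer $0$.} Give channels $1$ and $2$ the preactivation $0$. Give channel $j\ge3$ the preactivation $\omega_jh^{(0)}_1+p_j\langle h^{(0)}_2\rangle$, using $W^{(0)}$ and \eqref{eq:average}. Since $\sigma(0)=0$,
\[
 h^{(1)}=\bigl(a,\ \one,\ \sigma(\omega_3a+p_3),\ \dots,\ \sigma(\omega_{d_v}a+p_{d_v})\bigr).
\]

\emph{Transition.} Set $W^{(1)}=0$. Using \eqref{eq:average}, give channel $i$ the preactivation $z_i\langle h^{(1)}_2\rangle$ or $\one\sum_{j\ge3}U_{i,j}\langle h^{(1)}_j\rangle$, according to the type of $z_i$. In both cases $h^{(2)}_i=\sigma(z_i)$.

\emph{Projection.} Layers $2,\dots,L$, if present, receive zero weights and are the identity. The projection \eqref{eq:lift} with weights $\alpha_r,q_{r,i}$ and zero biases returns $G(a,\cdot)$.
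\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:features} and~\ref{lem:density}, the spaces $\Sigma\mathcal F$ and $\Sigma\Bout$ are separating on $K$ and on $\Xout$. Hence $\mathcal S$ is separating on $K\times\Xout$, and Lemma~\ref{lem:density} shows that $\Sigma\mathcal S$ is dense in $C(K\times\Xout)$.

Cover the compact set $\Psi^\dagger(K)\subset\mathcal V$ by finitely many balls of radius $\varepsilon/2$ centered at continuous functions. Let $\eta_1,\dots,\eta_J\in C(\Xout)$ be an orthonormal basis of the span of the centers. The function
\[
 G^\dagger(a,x)=\sum_{j=1}^J\langle\Psi^\dagger(a),\eta_j\rangle\,\eta_j(x)
\]
is continuous on $K\times\Xout$. Being the orthogonal projection of $\Psi^\dagger(a)$ onto that span, $G^\dagger(a,\cdot)$ lies within $\varepsilon/2$ of $\Psi^\dagger(a)$. Choose $G\in\Sigma\mathcal S$ with $|\Xout|^{1/2}\|G-G^\dagger\|_\infty<\varepsilon/2$, and let $\Psi_\theta$ be the network of Lemma~\ref{lem:realization}. Then
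\[
 \sup_{a\in K}\|\Psi^\dagger(a)-\Psi_\theta(a)\|_{\mathcal V}
 \le\frac\varepsilon2+|\Xout|^{1/2}\|G-G^\dagger\|_\infty<\varepsilon.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:compare} compares Section~\ref{sec:proof} with the original argument. The main saving is that \cite[Lemma~A.9]{lls}, which already approximates arbitrary continuous functionals by averages, is replaced by the injectivity statement of Lemma~\ref{lem:features}. Since no particular encoder has to be matched, we never express coordinates through mode values, extend a function off a compact set, or use a modulus of continuity. The activation at the transition need not be inverted, because passing from $V$ to $\Sigma V$ preserves separation.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs. Both also use the density of continuous functions in $L^2$.}
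\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \cite[Appendix~A.4]{amor} & Section~\ref{sec:proof}\\
\midrule
Auxiliary statements & 7 & 3\\
Imported operator-learning result & \cite[Lemma~A.9]{lls} & none\\
Density of shallow networks & several variables & one variable\\
Other classical tool & Tietze extension & Stone--Weierstrass\\
Approximation errors to combine & 4 & 2\\
Local inverse of $\sigma$ & needed & not needed\\
Hidden layers used & 3 & 2\\
\bottomrule
\end{tabular}
\end{table}

One could instead replace the imported lemma by the theorem of~\cite{pevny}. That route requires a homeomorphic embedding of $K$ into a space of graph measures, as in~\cite{graph}, and it leaves the output side and the realization in AMOR to be done. Lemmas~\ref{lem:density} and~\ref{lem:features} give the same density of $\Sigma\mathcal F$ directly on $K$, with no topology on measures, and Lemma~\ref{lem:density} then handles the output side as well.

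\section{Limitations}

Like the original, our proof is qualitative: it gives no estimate of the width or of the size of the weights. It measures the output error in $L^2$ and does not replace the $C^s$ and Sobolev results of~\cite{lls}. We do not address bases that fail to separate points or whose span lacks the constants.

\section{Conclusions}

Universality of AMOR follows from two facts: averaged modal features determine the input, and the output modes determine the location. The first two hidden layers make both kinds of information available, and the projection performs the approximation. The kernel enters only through \eqref{eq:average}, so the proof applies to any kernel class that can realize this formula in the layers \eqref{eq:block}.

\appendix
\section{Extended Theory}

The two supplements below are not used in the proof of Theorem~\ref{thm:main}.

\subsection{Unbounded Inputs}\label{app:unbounded}

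Universality without a pointwise bound on the inputs is known for other architectures; see, for example, \cite[Theorem~3.11]{tsimpos}. For AMOR it follows by smoothing the activation and differentiating with respect to a weight, a device from~\cite{leshno}.

\begin{proposition}[Arbitrary compact sets]
Theorem~\ref{thm:main} holds for every compact $K\subset\mathcal U$.
\end{proposition}
\begin{proof}
The bound $M$ was used only to show that $\mathcal F$ separates points, so we reprove that fact.

There is $\delta\in\R$ for which $\tau(t)=\sigma(t+\delta)-\sigma(t)$ is not constant. Otherwise $\sigma(t+\delta)=\sigma(t)+\sigma(\delta)$ for all $t$ and $\delta$, and the continuous function $\sigma$ would be linear. As $\sigma$ is Lipschitz, $\tau$ is continuous and bounded, so it is not a polynomial. It is the derivative of $s(t)=\int_0^\delta\sigma(t+u)\,\mathrm du$.

Suppose that all $F_{\omega,p}$ agree at $a$ and $a'$. Replace $p$ by $p+u\one$ and integrate over $u$ from $0$ to $\delta$. Fubini's theorem, which applies because $\sigma$ grows at most linearly, gives
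\[
 \langle s(\omega a+p)\rangle=\langle s(\omega a'+p)\rangle\qquad(\omega\in\R,\ p\in\Bin).
\]
The $\omega$-derivatives of the integrands are dominated by $\|\tau\|_\infty|a|$ and $\|\tau\|_\infty|a'|$. Differentiating at $\omega=0$ therefore yields $\langle a-a',\tau\circ p\rangle=0$ for all $p\in\Bin$. By Lemma~\ref{lem:density} with activation $\tau$, the functions $\tau\circ p$ span a dense subspace of $C(\Xin)$. Hence $a=a'$.
\end{proof}

\subsection{Reference Offsets}

The implementation in~\cite{amor} fixes fields $\mu_{\mathrm{in}}\in\mathcal U$ and $\mu_{\mathrm{out}}\in\mathcal V$, and replaces $\mathcal Kh$ by $\mathcal K(h-\mu_{\mathrm{enc}})+\mu_{\mathrm{dec}}$, with the offsets applied to every channel. The argument of \cite[Remark~16]{amor} carries Theorem~\ref{thm:main} over to this variant as follows.

The encoder offset changes $\langle h_j\rangle$ in \eqref{eq:average} to $\langle h_j\rangle-\langle\mu_{\mathrm{in}}\rangle$. In Lemma~\ref{lem:realization}, lift channel $2$ to $(1+\langle\mu_{\mathrm{in}}\rangle)\one$, and add the bias $\langle\mu_{\mathrm{in}}\rangle\sum_jU_{i,j}$ to each transition channel of the second type. Without decoder offsets, the realization is then exact again.

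Now set $g_\ell=0$ for $\ell\ge2$ and $g_0=g_1=g>0$, and divide $W^{(\ell)}$, $T^{(\ell)}$ and $b^{(\ell)}$ by $g$ for $\ell=0,1$. The decoder offsets change these two preactivation maps only by the fixed term $g\mu_{\mathrm{dec}}$. The layers and the projection are Lipschitz on $L^2$ with constants independent of $g$. The output thus changes by $O(g)$, uniformly in $a$, and the strict inequality in Theorem~\ref{thm:main} persists for small $g$.

\end{document}
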